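# An $O((\log\log T)^2)$-Approximation for Average-Reward Routing among Two-State Restless Sites with Metric Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a fleet of $M$ vehicles monitoring $N$ sites. The sites are independent irreducible two-state Markov chains, observed only when inspected, and the travel times form an arbitrary symmetric integer metric. The objective is the long-run average reward. Let $T$ bound the travel times and the mean durations of the rewarding states. We give a linear program, with one constraint for each site and each set containing it, that bounds the performance of every policy. We then round it into a randomized policy whose expected reward is within a factor $O((\log\log T)^2)$ of the bound. The factor does not depend on $N$, $M$ or the rewards, and it holds for every site separately. The construction takes expected time polynomial in the input size and in $T$.

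**Contents**

1. Introduction
2. Problem Formulation
3. Non-Optimality of Cyclic Tours
4. A Cut Relaxation
5. Construction of a Route
6. The Policy and Its Performance
7. Conclusion

## 1 Introduction

A surveillance aircraft spends much of its mission between the places it is meant to watch. While it flies, events begin and end unobserved. A planner must therefore decide which sites deserve attention and how to reach them, and the two decisions interact: a site of little value may be worth inspecting because it lies on the way to another.

Le Ny, Dahleh and Feron [LDF07] proposed a model for the first decision. Each of $N$ sites switches between a rewarding and an idle state as a Markov chain, and $M$ vehicles learn the states of the sites they inspect. With free and instantaneous movement this is a restless bandit problem in the sense of Whittle [Whi88], and they computed its index in closed form; see also Liu and Zhao [LZ10]. The present paper treats the same sites with travel times, under the average-reward criterion.

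Several neighboring problems are well understood. For one vehicle and positively correlated chains without travel, Guha, Munagala and Shi [GMS10] gave a $(2+\epsilon)$-approximation. Their method extends to switching costs that are attached to individual sites. Guha and Munagala [GM09] handle a general metric for Bayesian bandits, whose unplayed arms do not change. For restless sites with general switching costs, Le Ny, Dahleh and Feron [LDF08] give a linear programming bound and a heuristic, and leave aside the question of an a priori guarantee. Index heuristics have also been developed for patrolling a graph against attacks of random duration [LACG13]. For the different objective of minimizing the weighted time between visits, see the algorithms of [AFS14, KK18, A+20], whose ratios involve a logarithm of the number of sites or of the spread of the weights. We know of no earlier guarantee for restless sites in a general metric.

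Our main result, theorem 6.1, provides one. Suppose that the chains are irreducible and that the travel times are integral, symmetric and satisfy the triangle inequality. Let $T$ bound the travel times and the mean durations of the rewarding states. Then a linear program describes the achievable long-run reward rates of all the sites up to a factor $O((\log\log T)^2)$. A randomized policy attaining this factor can be built in expected time polynomial in the input size and $T$. The chains may all be different and may have correlations of either sign. The absolute constant is large, and we have not tried to reduce it.

The difficulty is that there are about $\log T$ time scales, and a good route may have to serve all of them with the same flights. Treating one scale at a time gives up a factor of $\log T$. We instead group the sites into a hierarchy of minimum cuts, with one level for each scale. A potential argument shows that routing through one hub per group, for a suitable selection of groups, costs a factor $O(\log\log T)$. Nesting the flights of the different groups at random costs a second such factor.

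Three tools come from earlier work. The hierarchy is a weighted form of the cut clustering of Flake, Tarjan and Tsioutsiouliklis [FTT04]. Within a group we use the arborescence packing of Bang-Jensen, Frank and Jackson [BFJ95], as applied to routing by Post and Swamy [PS15], and the tour splitting of Haimovich and Rinnooy Kan [HR85]. Oversampling by a doubly logarithmic factor has a precedent in the work of Bosman and Olver [BO20] on inventory routing.

Section 2 states the model and derives inequalities that every policy satisfies. Section 3 shows that repeating a single tour can lose a nearly logarithmic factor. Section 4 presents the relaxation and isolates a deterministic routing problem, which is solved in section 5. Section 6 turns the resulting route into a policy for the fleet.

## 2 Problem Formulation

Time is discrete and $V=\{1,\dots,N\}$ is the set of sites. Site $i$ is a Markov chain on $\{s_1,s_2\}$. It moves to $s_1$ with probability $P^{(i)}_{11}<1$ from $s_1$, and with probability $P^{(i)}_{21}>0$ from $s_2$. The chains, including their initial states, are independent, have known laws, and are unaffected by the vehicles. An *event* is a maximal run of periods in state $s_1$. We put

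$$L_i=\frac{1}{1-P^{(i)}_{11}},\qquad \rho_i=P^{(i)}_{21}L_i,\qquad \pi_i=\frac{\rho_i}{1+\rho_i}.$$

Thus $L_i$ is the mean duration of an event and $\pi_i$ is the stationary probability of $s_1$.

The travel times $\tau(i,j)$ form an integer-valued metric on $V$. Each of the $M$ vehicles starts at a given site and inspects at most one site per period. After being at $i$ in period $t$, it cannot inspect $j\neq i$ before period $t+\tau(i,j)$. An inspection reveals the state of the site. Site $i$ *pays* $R^i\ge0$ in each period in which it is in state $s_1$ and at least one vehicle inspects it. If all travel times between distinct sites equal $1$, the vehicles move freely, as in [LDF07]. We write

$$T=\max\{16,\ \max_i L_i,\ \max_{i,j}\tau(i,j)\}.$$

A policy may be randomized and may use the past observations of all the vehicles. Let $y_i(n)$ be the expected fraction of the first $n$ periods in which site $i$ pays. The optimal reward is

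$$J^*=\sup_{\text{policies}}\ \limsup_{n\to\infty}\ \sum_i R^i y_i(n).$$

All data are rational. In statements about running time, sampling from a standard distribution counts as one step.

We use the following notation. An *edge* is a pair $e=\{i,j\}$ of distinct sites, of length $\tau_e=\tau(i,j)$. The set of edges with exactly one end in $S$ is $\delta S$. For vectors $\mu$ on sites and $x$ on edges, $\mu(S)$ and $x(\delta S)$ denote sums, and $x(A,B)$ is the sum over the edges between disjoint sets $A$ and $B$.

Fix a policy. The *current site* of a vehicle is the site it inspected most recently, or its starting site if there is none. A change of current site is a *move* along an edge. Over the first $n$ periods, let $n\mu_i(n)$ be the expected number of vehicle-periods with current site $i$, and let $nx_e(n)$ be the expected number of moves along $e$.

**Lemma 2.1.** *Every limit point $(y,\mu,x)$ of $(y(n),\mu(n),x(n))$ satisfies*

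$$\mu(V)\le M,\qquad \sum_e\tau_ex_e\le M,\qquad \sum_i y_i\le M,\qquad y_i\le\min\{1,\rho_i\},\tag{1}$$

$$y_i\le\rho_i\big(\mu(S)+L_i\,x(\delta S)\big)\qquad\text{whenever } i\in S\subseteq V.\tag{2}$$

*Proof.* The first three inequalities and $y_i\le1$ are immediate.

Suppose that site $i$ is inspected in periods $t-g$ and $t$, and not in between. Call $g$ a *gap*. Call the second inspection a *discovery* if it finds an event that began after period $t-g$. The decision to make this inspection does not depend on the transitions of site $i$ after period $t-g$. The conditional probability of a discovery is therefore at most

$$\sum_{u=0}^{g-1}P^{(i)}_{21}\big(P^{(i)}_{11}\big)^u\le P^{(i)}_{21}\min\{g,L_i\}.$$

A discovered event lasts $L_i$ periods in expectation, counted from $t$. Every payment comes from a discovered event or from the event in progress at the first inspection. Hence

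$$n\,y_i(n)\le L_i+\rho_i\,\mathbb E\sum_{\text{gaps}}\min\{g,L_i\}.$$

The gaps sum to at most $n$, which gives $y_i\le\rho_i$.

Now let $i\in S$, and consider a vehicle that inspected $i$ in period $t-g$. Either its current site lies in $S$ in all of the periods $t-g,\dots,t-1$, or it completes a move along $\delta S$ in one of them. These periods are disjoint for different gaps. So the expected sum above is at most $n$ times $\sum_{v\in S}\mu_v(n)+L_i\sum_{e\in\delta S}x_e(n)$, and (2) follows. □

## 3 Non-Optimality of Cyclic Tours

A natural plan for one vehicle is to select some sites and visit them in a fixed cyclic order, each once per lap, lingering when the observations suggest it. This can be far from optimal even when all travel times equal $1$.

For $k=1,\dots,m$, take $2^k$ sites with $L_i=m2^k$, $\rho_i=1/N$ and $R^i=N2^{-k}$. On a tour through $n$ sites, each leg is flown at a long-run rate of at most $1/n$, so $x(\delta\{i\})\le 2/n$. By lemma 2.1, a site of class $k$ on the tour satisfies

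$$R^iy_i\le 2^{-k}\min\{1,\ \mu_i+2m2^k/n\}.$$

At most $\min\{n,2^k\}$ sites of class $k$ are on the tour. The total reward is therefore at most

$$\frac12+\sum_{k=1}^m\min\{1,n2^{-k}\}\,\min\{1,2m2^k/n\}\le\log_2m+7 .$$

Indeed, the terms with $2^k\ge n$ sum to at most $2$, as do those with $2^k\le n/(2m)$, and at most $\log_2m+2$ terms remain.

On the other hand, fix a site $r$. Put $\mu_r=1$, $x_{\{r,i\}}=1/L_i$ for $i\ne r$, and $y_i=1/N$ for all $i$, with all other entries zero. This point satisfies (1) and (2), and $\sum_iR^iy_i=m$. Since $T=m2^m$ for large $m$, theorem 6.1 will give $J^*=\Omega(m/\log^2m)$. Cyclic tours thus lose a factor of at least $(\log T)^{1-o(1)}$ on these instances.

## 4 A Cut Relaxation

We keep from a policy only the inequalities of lemma 2.1, and define

$$\bar J=\max\Big\{\sum_iR^iy_i\ :\ y,\mu,x\ge0\text{ satisfy (1) and (2)}\Big\}.\tag{3}$$

**Theorem 4.1.** *We have $J^*\le\bar J$, and (3) can be solved in polynomial time.*

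*Proof.* For the first claim, apply lemma 2.1 along a subsequence that attains the limit superior. For each $i$, a most violated constraint (2) is found by one minimum cut computation, so the ellipsoid method applies. □

As in Whittle's relaxation, the fleet size is enforced only on average. The geometry enters through the sets $S$: to watch a site of $S$, the fleet must either remain in $S$ or cross its boundary often.

Dividing $\mu$ and $x$ by $M$ leads to a problem for a single vehicle, with no Markov chains in it. We are given nonnegative rational vectors $\mu,x$, integer spacings $D_i\le4T$ that are powers of two, and target frequencies $f_i\ge0$, such that

$$\mu(V)\le1,\qquad\sum_e\tau_ex_e\le1,\qquad f_i\le x(\delta S)+\frac{\mu(S)}{D_i}\quad\text{whenever } i\in S.\tag{4}$$

**Definition 4.1.** A *route* is a closed sequence of flights and stays of integer durations. Some of its visits are *marked*, in such a way that the marked visits to site $i$ are at least $D_i$ periods apart when the route is repeated. We write $\ell$ for its duration and $n_i$ for the number of marked visits to $i$.

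Our aim is a random route on which every rate $n_i/\ell$ is comparable to $f_i$.

## 5 Construction of a Route

### 5.1 Preliminaries

Enlarging $\mu$ and $x$ preserves the last inequality of (4), and we begin by doing so. Let $K$ be the least integer with $2^K\ge8T$, and fix a site $r$. Put

$$m_v=2\Big(\mu_v+\sum_{e\ni v}\tau_ex_e+\frac1N\Big),$$

so that $\sum_vm_v\le8$. For $v\ne r$, add $2^{1-K}m_v$ to $x_{\{r,v\}}$, which adds at most $m_v/4$ to $\tau_{\{r,v\}}x_{\{r,v\}}$. Then replace $\mu_v$ by $m_v$ for $v\neq r$, and $\mu_r$ by $m_r+2$. For the rest of this section we have

$$\mu(V)\le10,\qquad\mu_v\ge\max\Big\{\frac1N,\ \sum_{e\ni v}\tau_ex_e\Big\},\qquad x_{\{r,v\}}>2^{-K}\mu_v\quad(v\ne r).\tag{5}$$

In particular $\sum_e\tau_ex_e\le5$.

For $0\le k\le K$ define

$$F_k(A)=x(\delta A)+2^{-k}\mu(A).$$

This function is submodular. Among the sets containing $v$, it therefore has a smallest minimizer, which we call $A_k(v)$. It is computed by a minimum cut.

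**Lemma 5.1.** *For each $k$, the maximal sets among the $A_k(v)$ form a partition $\mathcal P_k$ of $V$. The partition $\mathcal P_{k-1}$ refines $\mathcal P_k$. Moreover, $\mathcal P_0$ consists of singletons and $\mathcal P_K=\{V\}$.*

*Proof.* Let $A=A_j(u)$ and $B=A_k(v)$, with $j\le k$. Submodularity of cuts and $2^{-j}\ge2^{-k}$ give

$$F_j(A\cap B)+F_k(A\cup B)\le F_j(A)+F_k(B).$$

Since $F_k(A\cup B)\ge F_k(B)$, we get $F_j(A\cap B)\le F_j(A)$. By the minimality of $A$,

$$u\in A_k(v),\ j\le k\quad\Longrightarrow\quad A_j(u)\subseteq A_k(v).\tag{6}$$

Next suppose that $j=k$, $u\notin B$ and $v\notin A$. Counting edges gives

$$F_k(A\setminus B)+F_k(B\setminus A)\le F_k(A)+F_k(B).$$

So $A\setminus B$ is a minimizer for $u$, and $A\cap B=\emptyset$. Two sets of the same level are therefore nested or disjoint, and $\mathcal P_k$ is a partition. Refinement follows from (6) with $u=v$.

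Finally, (5) gives $\mu_u\ge x(\delta\{u\})$ for every $u$, so $A_0(v)=\{v\}$. The last inequality of (5) gives $A_K(r)=V$. □

A member $S$ of $\mathcal P_k$ is a *cell* of *level* $k$ and *scale* $D(S)=2^k$. Equal sets at different levels count as different cells. The *children* of $S$ are the cells of level $k-1$ inside it.

Each cell gets a *hub* $h(S)$ with $A_k(h(S))=S$, chosen among the hubs of its children when $k\ge1$. This is possible. If $S=A_k(w)$ and $h$ is the hub of the child containing $w$, then $w\in A_k(h)$, so $A_k(h)=S$ by (6) and the maximality of $S$. It follows that $h(S)$ is also the hub of every lower cell that contains it.

Put

$$\psi(S)=F_k(S),\qquad\iota(S)=\frac{\mu(S)}{D(S)\,\psi(S)}\in(0,1].$$

Two inequalities will be used repeatedly. From $F_k(S)\le F_k(S\setminus B)$ we obtain

$$x(B,V\setminus S)+\frac{\mu(B)}{D(S)}\le x(B,S\setminus B)\qquad\text{for }B\subseteq S\setminus\{h(S)\}.\tag{7}$$

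For a child $S'$ of $S$, the inequality $F_{k-1}(S')\le F_{k-1}(S)$ reads

$$\psi(S')\le(1+\iota(S))\,\psi(S)\le2\psi(S).\tag{8}$$

### 5.2 The Cost of Passing through the Hubs

For $e\in\delta S$, let $d(e,S)$ be the distance from $h(S)$ to the end of $e$ in $S$. Moving all these ends to the hub costs at most

$$\mathrm{st}(S)=\sum_{e\in\delta S}x_e\,d(e,S).$$

We will not pay this for every cell. The following weighted sum is what we need.

**Lemma 5.2.** $\sum_S\iota(S)\,\mathrm{st}(S)=O(\log K)$, *where the sum is over all cells.*

*Proof.* For $t\ge0$, let $b_S(t)$ be the sum of $x_e$ over the edges $e\in\delta S$ with $d(e,S)>t$. Then $\mathrm{st}(S)=\int b_S$, and $b_S=0$ at levels $0$ and $K$. Integrals without limits are over $[0,\infty)$.

*Step 1: a cell and its children.* Fix a cell $S$ of level at least $1$, and write $D=D(S)$. For a child $S'$ put $\eta(S')=\tau(h(S),h(S'))$. Let $E(S)$ be the set of edges joining two different children. For $e\in E(S)$, let $\eta'_e\le\eta''_e$ be the values of $\eta$ at these two children. Define

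$$\mathrm{new}(S)=\sum_{e\in E(S)}\tau_ex_e,\qquad\mathrm{hop}(S)=\frac1D\sum_{S'}\mu(S')\,\eta(S').$$

Every edge lies in exactly one set $E(S)$, so $\sum_S\mathrm{new}(S)\le5$.

Let $\varphi\ge0$ be nondecreasing, and let $\Phi(t)=\int_0^t\varphi$. We claim that

$$\int\varphi\,b_S+\frac1D\sum_{S'}\mu(S')\Phi(\eta(S'))\le\sum_{S'}\int\varphi(\eta(S')+t)\,b_{S'}(t)\,dt+\sum_{e\in E(S)}\tau_ex_e\,\varphi(\eta''_e).\tag{9}$$

Apply (7) to the union of the children with $\eta(S')>t$, which avoids $h(S)$. Multiply by $\varphi(t)$ and integrate. Writing $S_e$ for the child met by $e\in\delta S$, we get

$$\sum_{e\in\delta S}x_e\Phi(\eta(S_e))+\frac1D\sum_{S'}\mu(S')\Phi(\eta(S'))\le\sum_{e\in E(S)}x_e\big(\Phi(\eta''_e)-\Phi(\eta'_e)\big).$$

For $e\in\delta S'$, put $I(e,S')=\int_0^{d(e,S')}\varphi(\eta(S')+t)\,dt$. If $e\in\delta S$, the triangle inequality gives

$$\Phi(d(e,S))\le\Phi(\eta(S_e))+I(e,S_e).$$

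If $e$ joins children $S'$ and $S''$ with $\eta(S')\le\eta(S'')$, then $\eta''_e\le\eta'_e+d(e,S')+\tau_e+d(e,S'')$. Since $\varphi$ is nondecreasing,

$$\Phi(\eta''_e)-\Phi(\eta'_e)\le I(e,S')+\big(d(e,S'')+\tau_e\big)\varphi(\eta''_e)\le I(e,S')+I(e,S'')+\tau_e\varphi(\eta''_e).$$

The first sum on the right of (9) equals $\sum_{S'}\sum_{e\in\delta S'}x_eI(e,S')$, so these three displays prove (9).

Taking $\varphi=1$ gives

$$\mathrm{st}(S)+\mathrm{hop}(S)\le\sum_{S'}\mathrm{st}(S')+\mathrm{new}(S).\tag{10}$$

Summing over the cells yields $\sum_S\mathrm{hop}(S)\le5$. By induction, (10) also gives $\mathrm{st}(S)\le\sum_{e\subseteq S}\tau_ex_e$, which is at most $\mu(S)/2$ by (5).

*Step 2: a potential.* For every cell define

$$U(S)=\mathrm{st}(S)+\frac{\mu(S)}{2K},\qquad\beta(S)=\frac{\mu(S)}{U(S)}\in[1,2K],$$

$$\Psi(S)=\int\ln\Big(1+\frac{\beta(S)\,t}{D(S)}\Big)b_S(t)\,dt,\qquad Y(S)=\int\min\Big\{1,\frac{\beta(S)\,t}{D(S)}\Big\}b_S(t)\,dt.$$

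Since $b_S\le\psi(S)$, at least half of $\int b_S$ comes from $t\ge\mathrm{st}(S)/(2\psi(S))$. If $\mathrm{st}(S)\ge\mu(S)/(2K)$, then $\beta(S)t/D(S)\ge\iota(S)/4$ for these $t$. In all cases, therefore,

$$\iota(S)\,\mathrm{st}(S)\le8Y(S)+\frac{\mu(S)}{2K}.$$

The last terms sum to $O(1)$. It remains to bound $\sum_SY(S)$.

We use (9) with $\varphi(t)=\ln(1+\beta(S)t/D)$. Since $\varphi(t)\le\ln(2K)+t/D$, the last sum in (9) is at most $\mathrm{new}(S)\ln(2K)+\mathrm{hop}(S)$, by (5).

For a child $S'$, write $q(S')=\beta(S)/\beta(S')$ and $z=\beta(S')t/D(S')$. As $D=2D(S')$,

$$\varphi(\eta(S')+t)=\ln\Big(1+q(S')\Big(\frac z2+\frac{\beta(S')\eta(S')}{D}\Big)\Big)\le\ln^+\frac{2q(S')}3+\ln\Big(1+\frac{3z}4\Big)+\frac{3\beta(S')\eta(S')}{2D},$$

where $\ln^+=\max\{\ln,0\}$. Also $\ln(1+3z/4)\le\ln(1+z)-\min\{1,z\}/8$. Integrate against $b_{S'}$, using $\mathrm{st}(S')\le U(S')$ and $\beta(S')U(S')=\mu(S')$. Then (9) gives

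$$\Psi(S)\le\sum_{S'}\Big(\Psi(S')-\frac{Y(S')}8+U(S')\ln^+\frac{2q(S')}3\Big)+\frac52\,\mathrm{hop}(S)+\mathrm{new}(S)\ln(2K).$$

When we sum over $S$, the terms $\Psi$ cancel, and we obtain

$$\frac18\sum_SY(S)\le\sum_{S'}U(S')\ln^+\frac{2q(S')}3+O(\log K),\tag{11}$$

where $S'$ now runs over all cells of level less than $K$.

*Step 3: the changes of $\beta$.* For all $q>0$,

$$\ln^+(2q/3)\le3(\ln q+1/q-1).$$

Indeed, the right side is nonnegative, and for $q\ge3/2$ its derivative is at least $1/q$.

Over the children of one cell $S$ we have $\sum_{S'}U(S')/q(S')=\mu(S)/\beta(S)=U(S)$. With $\Delta(S)=\sum_{S'}U(S')-U(S)$, it follows that

$$\sum_{S'}U(S')\Big(\ln q(S')+\frac1{q(S')}-1\Big)=U(S)\ln\beta(S)-\sum_{S'}U(S')\ln\beta(S')+\Delta(S)\big(\ln\beta(S)-1\big).$$

Sum over $S$. The first two terms telescope to zero, because $U\ln\beta$ has total $\mu(V)\ln(2K)/(2K)$ both at level $0$ and at level $K$. Likewise $\sum_S\Delta(S)=0$. By (10), $\Delta(S)\ge-\mathrm{new}(S)$, so the positive values of $\Delta$ sum to at most $5$. The whole sum is thus at most $5\ln(2K)$. Together with (11), this proves the lemma. □

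### 5.3 Regions

We now select the cells whose hubs will be used. Fix $\gamma>0$ and the grid $\Gamma=\{\gamma4^j:j\in\mathbb Z\}$. The *rank* $\theta(S)$ of a cell is the least grid point that is at least $\psi(S)$.

**Definition 5.1.** A cell is a *region* if its level is $0$ or $K$, or if it has a child of larger rank. The *stops* of a region $Q$ of positive level are the maximal regions strictly below $Q$ in the tree of cells.

The stops of $Q$ partition $Q$. From a cell to its parent, the rank can fall only if the parent is a region, and by (8) it then falls by a factor of exactly $4$. So if $u$ is a stop of $Q$, the cells strictly between $u$ and $Q$ have rank at least $\theta(u)$, and

$$\theta(u)\le4\theta(Q).\tag{12}$$

Let $G_Q$ be the graph whose vertices are the stops of $Q$. The edge between $u$ and $u'$ has capacity $x(u,u')$ and length $\tau(h(u),h(u'))$. The *root* of $G_Q$ is the stop containing $h(Q)$, whose hub is also $h(Q)$. Let $c(Q)$ be the sum of capacity times length over the edges of $G_Q$.

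**Lemma 5.3.** *One can choose $\gamma$ in polynomial time so that $\sum_Qc(Q)=O(\log K)$.*

*Proof.* Each original edge contributes to exactly one graph $G_Q$, and each region is a stop of at most one region. By the triangle inequality,

$$\sum_Qc(Q)\le5+\sum_{\text{regions }u}\mathrm{st}(u).$$

By (8), a cell $S$ of level other than $0$ and $K$ is a region only if $\Gamma$ meets $[\psi(S),(1+\iota(S))\psi(S))$. If $\log_4\gamma$ is uniform on $[0,1)$, this has probability at most $\iota(S)$. Lemma 5.2 then bounds the expected sum. Every family of regions that can occur is obtained with $\gamma=\psi(S)$ for some cell $S$, so it suffices to try these values. □

We fix such a $\gamma$. Each stop $u$ will be called at the rate $\lambda(u)=\theta(u)/12$. Since $\theta(u)\ge\mu(u)/D(u)$,

$$\mu(u)/\lambda(u)\le12\,D(u).\tag{13}$$

**Lemma 5.4.** *If $B\subseteq Q\setminus\{h(Q)\}$ contains a stop $u$ of $Q$, then $x(B,Q\setminus B)\ge\lambda(u)$.*

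*Proof.* On the chain of cells from $u$ up to $Q$, there is a cell $S'$ with parent $S$ such that $h(S')\in B$ and $h(S)\notin B$. Let $k$ be the level of $S$, and let $B'=B\cap S$. By (7),

$$\frac{\theta(u)}4\le\frac{\theta(S')}4\le\psi(S')\le F_{k-1}(B')=x(B',S\setminus B')+x(B',V\setminus S)+\frac{2\mu(B')}{D(S)}\le3x(B',S\setminus B').$$

Finally, $x(B',S\setminus B')\le x(B,Q\setminus B)$. □

To space the visits to a site, we need many separate blocks of waiting time to place between them. The next lemma provides these. The waiting done at stop $u$ will be collected in blocks of size about $1/w_u$.

Call a stop of $Q$ *critical* if it has positive level and rank $4\theta(Q)$.

**Lemma 5.5.** *For each region $Q$ of positive level, one can compute weights $w_u$ on its stops such that:*

1. *$1/D(Q)\le w_u\le2/D(u)$ for every stop $u$;*
2. *$\sum_uw_u\mu(u)\,\tau(h(Q),h(u))\le2c(Q)$;*
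3. *if $u'$ is a critical stop, then $\max_uw_u\le2/D(u')$ and $\sum_uw_u\mu(u)\ge\theta(Q)/3$.*

*Proof.* Any flow from the root of $G_Q$ that respects the capacities and delivers $g_u$ to each stop $u$ satisfies

$$\sum_ug_u\,\tau(h(Q),h(u))\le c(Q),$$

by the triangle inequality. By (7) and the max-flow min-cut theorem, one such flow delivers $\mu(u)/D(Q)$ to each $u$. If there is no critical stop, we take $w_u=1/D(Q)$.

Otherwise, let $u^*$ be a critical stop of highest level $j$. Let $k$ be the level of $Q$, and write $\theta=\theta(Q)$. Let $g$ be a maximum flow from the root subject to

$$g_u\le\kappa_u:=\frac{\mu(u)}{\max\{D(u),2^j\}},$$

where the root itself is supplied for free. Put $w_u=1/D(Q)+g_u/\mu(u)$. All the claims follow once we show that $\sum_ug_u\ge\theta/3$. By the max-flow min-cut theorem, it suffices to prove that

$$x(B,Q\setminus B)+\sum_{u\not\subseteq B}\kappa_u\ge\frac\theta3\tag{14}$$

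for every union $B$ of stops other than the root. If $u^*\subseteq B$, this follows from lemma 5.4.

Suppose instead that $v=h(u^*)\notin B$. For $j\le l\le k$, let $S_l$ be the cell of level $l$ containing $v$, and put

$$\chi_l=\min\{F_l(A):v\in A\subseteq Q\setminus B\}.$$

The region $u^*$ has a child of rank greater than $4\theta$, so (8) gives $\chi_j\ge\psi(u^*)>2\theta$. At the other end,

$$\chi_k\le F_k(Q\setminus B)\le\theta+x(B,Q\setminus B).$$

By submodularity, $F_l(A\cap A_l(v))\le F_l(A)$ whenever $v\in A$. So $\chi_l$ is attained by a set $A\subseteq S_l\setminus B$. For $l>j$, evaluating $F_{l-1}$ on this set gives $\chi_{l-1}\le\chi_l+2^{-l}\mu(S_l\setminus B)$. Summing over $l$,

$$\theta-x(B,Q\setminus B)\le\sum_{l=j+1}^k2^{-l}\mu(S_l\setminus B).$$

For $l>j$, a stop that meets $S_l$ has level less than $l$, since otherwise it would be a different stop containing $u^*$. Each stop $u\not\subseteq B$ therefore contributes at most $\kappa_u$ to the right side. This proves (14). □

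### 5.4 Sorties

A *sortie* $\sigma$ of $Q$ is a nonempty sequence of distinct stops. It is flown from $h(Q)$ through their hubs and back to $h(Q)$, and $|\sigma|$ is the length of this flight. We use the following theorem of [BFJ95], in the polynomial-time form given in [PS15].

**Theorem 5.6.** *Consider a digraph with nonnegative rational capacities and a root. Suppose that at every other vertex, the entering capacity is at least the leaving capacity. Then one can compute in polynomial time a weighted family of arborescences directed away from the root, not necessarily spanning, with two properties. The total weight using any arc is at most its capacity. The total weight containing any non-root vertex is at least the maximum flow value from the root to that vertex.*

**Lemma 5.7.** *For each region $Q$ of positive level, one can compute in polynomial time sorties $\sigma$ with rates $\lambda_\sigma$ such that, for every stop $u$ and every sortie $\sigma'$,*

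$$\sum_{\sigma\ni u}\lambda_\sigma=\lambda(u),\qquad\sum_{u'\in\sigma'}\frac{w_{u'}\mu(u')}{\lambda(u')}\le48,\qquad\sum_\sigma\lambda_\sigma|\sigma|\le5c(Q).$$

*Proof.* Replace each edge of $G_Q$ by two opposite arcs of the same capacity, and apply theorem 5.6. Traversing the arborescences in depth-first order gives sorties of total weighted length at most $4c(Q)$. By lemma 5.4, each non-root stop $u$ lies on sorties of total weight at least $\lambda(u)$.

Deleting a stop does not lengthen a sortie. So we can split weights and delete stops until these totals are exact. We delete the root from all sorties and give it a sortie of its own, of length zero and of the required rate.

Call $w_u\mu(u)/\lambda(u)$ the *load* of $u$. It is at most $24$, by (13) and lemma 5.5. For each sortie, lay the loads of its stops end to end on a line, together with a grid of spacing $24$ and uniformly random offset. Cut the sortie after every stop whose interval contains a grid point. Each piece has load at most $48$.

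A cut after $u$ adds at most $2\tau(h(Q),h(u))$ to the length, and its probability is the load of $u$ divided by $24$. By lemma 5.5, the expected weighted length added is at most $c(Q)/6$. A sortie has $O(N)$ possible patterns of cuts. We keep them all, with rates multiplied by their probabilities. □

### 5.5 Scheduling the Sorties

We order the sorties by an auxiliary clock, whose readings we call *dates*. For $\theta\in\Gamma$, the *windows of rank $\theta$* are the intervals $[12m/\theta,\,12(m+1)/\theta)$ for $m=0,1,\dots$. Any two windows are nested or disjoint. The *windows of a stop $u$* are those of rank $\theta(u)$, and they have length $1/\lambda(u)$.

Let $\theta_0$ be the largest grid point not exceeding $2^{-K}/(16N)$, and put $H=12/\theta_0$. Then $2^K\le H=O(NT)$. By (5), every cell has rank at least $\theta_0$. We consider only windows contained in $[0,H)$. Put

$$C=\lceil\ln(10^4K)\rceil,\qquad\varepsilon=e^{-C},$$

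so that $K\varepsilon\le10^{-4}$.

For each sortie $\sigma$ of each region, draw an independent Poisson process of intensity $\lambda_\sigma$ on $[0,H)\times[0,C]$. The two coordinates of a point are its date and its *label*.

Let $J$ be a window of a stop $u$. Consider the points with dates in $J$ whose sorties contain $u$. Their labels form a Poisson process of rate $1$ on $[0,C]$. The point with the smallest label *serves* $(u,J)$. It exists with probability $1-\varepsilon$, and its date is then uniform in $J$.

For a region $Q$ and a window $I$, we define a closed itinerary $\mathrm{Run}(Q,I)$ based at $h(Q)$.

- If $Q$ has level $0$, stay at its site for $\lceil\mu(Q)|I|\rceil$ periods. This counts as $\mu(Q)|I|$ units of *waiting*.
- Otherwise, take the points of the sorties of $Q$ with dates in $I$, in order of date, and fly the sortie of each. On reaching the hub of a stop $u$, if the point serves some $(u,J)$, perform $\mathrm{Run}(u,J)$ before continuing.

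Let $Z_Q(I)$ be the total waiting in $\mathrm{Run}(Q,I)$. It is additive in $I$, and it is at most the duration of the run. When $Q$ has positive level, let $X_u$ be the part of it that takes place in the stop $u$.

**Lemma 5.8.** *For a region $Q$ of level $k$ and any window $I$,*

$$(1-\varepsilon)^k\mu(Q)|I|\le\mathbb EZ_Q(I)\le\mu(Q)|I|,\qquad\mathbb EZ_Q(I)^2\le2(\mu(Q)|I|)^2+120\,D(Q)\,\mu(Q)|I|.\tag{15}$$

*If $k\ge1$ and $0\le\omega_u\le w_u$, then $W=\sum_u\omega_uX_u$ and $\bar w=|I|\sum_u\omega_u\mu(u)$ satisfy*

$$(1-\varepsilon)^k\bar w\le\mathbb EW\le\bar w,\qquad\mathbb EW^2\le2\bar w^2+\Big(48+144\max_u\omega_uD(u)\Big)\bar w.\tag{16}$$

*Proof.* We use induction on $k$. The case $k=0$ is clear. For $k\ge1$, (15) follows from (16) with $\omega_u=1/D(Q)$, because $D(u)\le D(Q)/2$. So we prove (16), assuming (15) for the stops. Write $m_u=\mu(u)|I|$. The processes $Z_u$ of the different stops are independent of one another and of the points of $Q$.

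Call $u$ *short* if $1/\lambda(u)\le|I|$. Then $X_u$ is the sum of $Z_u(J)$ over the served windows $J\subseteq I$ of $u$, so $X_u\le Z_u(I)$.

Otherwise call $u$ *long*. Then $I$ lies in one window $J_u$ of $u$, and $X_u=\xi_uZ_u(J_u)$, where $\xi_u$ indicates that $(u,J_u)$ is served at a date in $I$. We have $\mathbb E\xi_u=(1-\varepsilon)\lambda(u)|I|$.

In both cases $(1-\varepsilon)^km_u\le\mathbb EX_u\le m_u$, which gives the bounds on $\mathbb EW$.

For the squares, a short stop has $\mathbb EX_u^2\le2m_u^2+120D(u)m_u$. By (13), a long stop has

$$\mathbb EX_u^2\le m_u\Big(\frac{2\mu(u)}{\lambda(u)}+120D(u)\Big)\le144\,D(u)\,m_u.$$

Now let $u\ne u'$. If one of them is short, independence gives $\mathbb EX_uX_{u'}\le m_um_{u'}$.

Suppose that both are long, and let $\lambda_{uu'}$ be the total rate of the sorties containing both. A point with label $a$ serves $(u,J_u)$ only if no competing point has a smaller label, which has probability $e^{-a}$. The two windows are served either by one point or by two. We count the two cases by Mecke's formula [LP17, chapter 4], which evaluates an expected sum over distinct Poisson points by inserting them into the process and integrating against the intensity. This gives

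$$\mathbb E\,\xi_u\xi_{u'}\le\lambda_{uu'}|I|\int e^{-a}da+\lambda(u)\lambda(u')|I|^2\iint e^{-\max\{a,a'\}}da\,da'=\lambda_{uu'}|I|+2\lambda(u)\lambda(u')|I|^2.$$

Consequently,

$$\mathbb EX_uX_{u'}\le2m_um_{u'}+|I|\,\lambda_{uu'}\frac{\mu(u)\mu(u')}{\lambda(u)\lambda(u')}.$$

By lemma 5.7, the last terms contribute to $\mathbb EW^2$ at most

$$|I|\sum_\sigma\lambda_\sigma\Big(\sum_{u\in\sigma}\frac{\omega_u\mu(u)}{\lambda(u)}\Big)^2\le48\,\bar w.$$

Adding all the contributions gives (16). □

### 5.6 Frequency of the Visits

**Theorem 5.9.** *Given data satisfying (4), one can sample a route, in expected time polynomial in the input size and $T$, such that*

$$\mathbb E\min\{n_i/\ell,\ f_i\}\ge f_i/\Lambda\qquad\text{for every site }i,$$

*where $1\le\Lambda=O((\log\log T)^2)$.*

*Proof.* Consider $\mathrm{Run}(V,[0,H))$, where $V$ is the region of level $K$. Each Poisson point is flown at most once, and each window of a stop is run at most once. At level $0$, (5) gives $\psi(u)\le2\mu(u)$, so $\mu(u)/\lambda(u)\ge3/2$ and rounding up at most doubles a stay. By lemmas 5.3 and 5.7, the expected duration is at most $\Lambda_0H$, where

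$$\Lambda_0=5C\sum_Qc(Q)+20=O(\log^2K).$$

If the duration exceeds $10^4\Lambda_0H$, we discard the itinerary and use an empty one. This has probability at most $10^{-4}$. We then append a final stay, so that the duration is exactly

$$\ell=\lceil10^4\Lambda_0H\rceil+2^K.$$

There are at most $N(K+1)$ regions, and each has $\psi\le F_0(\{h\})\le20$, where $h$ is its hub. So the expected number of Poisson points is polynomial in $N$ and $T$.

Fix a site $i$, and write $D_i=2^j$. Let $f=\min_{A\ni i}F_j(A)$, so that $f\ge f_i$ and $f\ge2^{-K}/N$. Let $\theta$ be the largest grid point less than $f/4$. Then $\theta\ge f/16\ge\theta_0$. Every cell of level at most $j$ that contains $i$ has $\psi\ge f$, and hence rank greater than $4\theta$.

We next choose a region $Q$ containing $i$, and weights $0\le\omega_u\le w_u$ on its stops, such that

$$\max_u\omega_u\le1/D_i,\qquad\sum_u\omega_u\mu(u)\ge\theta/3.\tag{17}$$

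*Case 1: some cell containing $i$ has rank at most $\theta$.* Let $Q$ be the lowest one. It has a child of larger rank, so it is a region. Let $u'$ be its stop containing $i$. Since $\theta(u')>\theta$, (12) forces $\theta(Q)=\theta$ and $\theta(u')=4\theta$. Thus $u'$ has level greater than $j$ and is critical. By lemma 5.5, the weights $\omega=w$ satisfy (17).

*Case 2: there is no such cell.* Take $Q=V$ and $\omega_u=2^{-K}$. Then $\sum_u\omega_u\mu(u)=\psi(V)>\theta$, and (17) holds.

In both cases, every region strictly below $Q$ that contains $i$ has rank greater than $\theta$. Call a window $I$ of rank $\theta$ *successful* if the following hold:

- (a) $Z_Q(I)\ge D_i$;
- (b) $\mathrm{Run}(Q,I)$ visits $i$;
- (c) $\mathrm{Run}(Q,I)$ is a contiguous part of the route.

For (a), apply lemma 5.8. By (17), $\bar w\ge4$. Since $\omega_uD(u)\le2$, we have $\mathbb EW^2\le2\bar w^2+336\bar w\le86\bar w^2$. Also $\mathbb EW\ge(1-10^{-4})\bar w$. The Paley–Zygmund inequality gives

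$$\mathbb P(W\ge\bar w/4)\ge\frac{(\mathbb EW-\bar w/4)^2}{\mathbb EW^2}\ge\frac1{200}.$$

On this event, $Z_Q(I)\ge D_iW\ge D_i$.

For (b), fix a window of the level $0$ region $\{i\}$ inside $I$. With probability $1-\varepsilon$, it is served by a point of the next region up, at a date in $I$. If that region is below $Q$, the date lies in one of its windows, and this window is contained in $I$. It is in turn served with conditional probability $1-\varepsilon$, since different regions have independent points. We reach $Q$ in at most $K$ steps, so (b) fails with probability at most $K\varepsilon$.

For (c), if $Q$ has level $K$, then $\mathrm{Run}(Q,I)$ is a contiguous part of $\mathrm{Run}(V,[0,H))$. Otherwise $I$ is a window of the stop $Q$, and we continue the same argument from $Q$ up to level $K$. So (c) fails with probability at most $K\varepsilon+10^{-4}$.

A window is therefore successful with probability at least $1/200-3\cdot10^{-4}\ge1/250$.

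The runs of the successful windows are disjoint parts of the route, each lasting at least $D_i$. Take every second one in the order of the route, starting with the first, and mark one visit to $i$ in it. These visits are at least $D_i$ apart. The final stay preserves the spacing when the route is repeated.

The number of windows of rank $\theta$ is $H\theta/12$, which lies between $Hf/192$ and $\ell f$. Hence

$$\mathbb E\min\{n_i/\ell,\ f\}\ge\frac1{2\ell}\cdot\frac1{250}\cdot\frac{Hf}{192}=\frac f\Lambda,\qquad\Lambda=\frac{96000\,\ell}H=O(\log^2K).$$

Since $f_i\le f$, we have $\min\{n_i/\ell,f_i\}\ge(f_i/f)\min\{n_i/\ell,f\}$. As $K=O(\log T)$, the theorem follows. □

## 6 The Policy and Its Performance

A vehicle following the route should pause when it finds an event. Pauses caused by a common environment could, however, bring the vehicles into step, after which they would repeat each other's inspections. We prevent this by randomizing the pauses so that their probabilities do not depend on the past.

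**Theorem 6.1.** *Consider the model of section 2, with independent irreducible two-state sites and an integer metric of travel times. There is an absolute constant $c$ with the following property. Given any rational $(y,\mu,x)\ge0$ satisfying (1) and (2), one can construct, in expected time polynomial in the input size and $T$, a randomized policy such that*

$$\liminf_{n\to\infty}y_i(n)\ge\frac{y_i}{c\,(\log\log T)^2}\qquad\text{for every site }i.$$

*In particular, an optimal solution of (3) gives a policy whose average reward $J=\liminf_n\sum_iR^iy_i(n)$ satisfies*

$$\frac{\bar J}{c\,(\log\log T)^2}\le J\le J^*\le\bar J.$$

*Proof.* Call site $i$ *frequent* if $\rho_i>1/2$, and *rare* otherwise. We give one policy for each kind of site and choose between the two with a fair coin.

*Frequent sites.* Since $y_i\le1$ and $\sum_iy_i\le M$, we can draw a set of at most $M$ sites that contains each $i$ with probability $y_i$. To do so, lay intervals of lengths $y_i$ end to end, and select those hit by a randomly shifted unit grid. Station one vehicle at each selected site. A frequent site then pays at the expected long-run rate $y_i\pi_i\ge y_i/3$.

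*Rare sites: the route.* For each site, let $D_i$ be the power of two in $[2L_i,4L_i)$. Put

$$f_i=\frac{y_i}{\rho_iMD_i}$$

for rare sites, and $f_i=0$ for the others. By (1) and (2), the vectors $\mu/M$ and $x/M$ satisfy (4). Sample a route by theorem 5.9 and condition on it. Put

$$\nu_i=\tfrac14\min\{n_i/\ell,\ f_i\},\qquad q_i=\pi_i/2.$$

*The motion of the vehicles.* Consider a vehicle that repeats the route with the following changes. At each marked visit to $i$, it makes a *probe* with probability $\nu_i\ell/n_i$. After a probe it *holds* with probability $q_i$, meaning that it inspects $i$ for $D_i$ more periods before resuming the route.

If these choices are made by independent coins, the motion is a finite Markov chain that regenerates at each lap. The mean lap time is $\ell(1+\sum_i\nu_iq_iD_i)$. This is at most $2\ell$, because $\nu_iq_iD_i\le y_i/M$. In the stationary regime, the probability of a probe of $i$ in a given period therefore lies between $\nu_i/2$ and $\nu_i$.

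We make the $M$ vehicles follow independent stationary copies of this chain, after an initial phase of $\lceil4T\rceil$ periods in which they take up their positions.

*Using the observations.* Call a probe of $i$ in period $t$ *clean* if no other probe of $i$ occurs in $(t-D_i,t]$. The policy records an observation only at a clean probe, and it also records all its coins.

At a clean probe, the earlier record involves site $i$ only through its states up to period $t-D_i$. Let $p$ be the conditional probability, given this record, that the site is in state $s_1$. Put $s=P^{(i)}_{11}-P^{(i)}_{21}$. Since $D_i$ is even, the probability of being in $s_1$ after $D_i$ steps is at least $\pi_i(1-s^{D_i})$ from either state.

If $s\ge0$, then $s^{D_i}\le(1-1/L_i)^{2L_i}\le e^{-2}$. If $s<0$, then $|s|\le P^{(i)}_{21}\le\rho_i\le1/2$, so $s^{D_i}\le1/4$. In both cases $p\ge q_i$.

At a clean probe, the vehicle holds if it sees $s_1$ and an independent coin of bias $q_i/p$ succeeds. At any other probe, it uses an independent coin of bias $q_i$. Simultaneous probes are processed in a fixed order. Every decision to hold then has conditional probability exactly $q_i$, given all that was recorded before it. The motions are therefore independent stationary copies of the chain, as required. In addition, every hold after a clean probe begins in state $s_1$.

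*The reward.* The probes of $i$ by one vehicle are at least $D_i$ apart. By independence, a given probe fails to be clean with probability at most

$$(M-1)D_i\nu_i\le\frac{y_i}{4\rho_i}\le\frac14.$$

Consider a hold after a clean probe in period $t$. During the periods $t,\dots,t+D_i-1$, it yields in expectation at least $L_i(1-e^{-2})\ge D_i/8$ payments. These intervals are disjoint for different clean probes of $i$. Since $q_i\ge\rho_i/3$, site $i$ pays at a long-run rate of at least

$$M\cdot\frac{\nu_i}2\cdot\frac34\cdot\frac{\rho_i}3\cdot\frac{D_i}8=\frac{\rho_iMD_i\,\nu_i}{64}.$$

By theorem 5.9, $\mathbb E\nu_i\ge f_i/(4\Lambda)$. Averaging over the route and using Fatou's lemma, a rare site pays at a rate of at least $y_i/(256\Lambda)$.

After the initial fair coin, every site pays at a rate of at least $y_i/(512\Lambda)$. The last assertion follows from theorem 4.1. □

## 7 Conclusion

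For independent irreducible two-state sites with symmetric metric travel times, a cut relaxation describes the achievable average reward rates up to a factor $O((\log\log T)^2)$, for any number of sites and vehicles. The policy attaining this factor adapts very little. Its route is drawn in advance, and the observations determine only where the vehicles pause.

We have not shown that any dependence on $T$ is necessary. One factor of $\log\log T$ comes from passing through the hubs (lemma 5.2), and the other from oversampling the sorties (section 5.5). A constant guarantee by this method would require removing both. The discounted criterion, asymmetric travel times and chains with more than two states are not covered here.
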